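\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\cw}{\leadsto}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp differentiability conditions for statistics of value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which convex statistics of a value function admit a delta method. Let $\psi$ send a bounded objective function to its value function, with at least two choices available at each point, and let $\Phi$ be convex and bounded on bounded sets. We prove that $\Phi\circ\psi$ is Hadamard directionally differentiable at every objective function if and only if $\limsup_k\Phi(-c1_{E_k})\le\Phi(0)$ for all $c>0$ and all disjoint sets $E_1,E_2,\ldots$. One formula gives all the derivatives. The same condition is necessary and sufficient for weak convergence of an estimated objective function always to carry over to the statistic. This extends the results of Firpo, Galvao and Parker from $L_p$ functionals to the largest possible convex class, and shows that their general claim for the two-sided supremum norm is false. For that norm we compute the upper directional derivative at every bounded objective, identify the value functions at which differentiability is automatic, and obtain a delta method for objectives definable in an o-minimal structure. Among Denjoy--Carleman smoothness classes, the exact threshold for differentiability is quasianalyticity.
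\end{abstract}

\textbf{Keywords:} value function, directional differentiability, delta method, minimax, convex functional

\textbf{JEL codes:} C12, C14, C61

\section{Introduction}

Many functions of interest in econometrics are value functions: they arise when an objective is maximized in one argument and the other argument is left free. Bounds for treatment effect distributions (Makarov, 1982; Fan and Park, 2010) and for counterfactuals (Christensen and Connault, 2023) are of this kind. At a single point, the behavior of a plug-in estimate follows from the directional differentiability of the supremum (Danskin, 1967; C\'arcamo, Cuevas and Rodr\'iguez, 2020). The whole function is harder to handle, because marginal optimization has no directional derivative in the uniform norm.

Firpo, Galvao and Parker (2023), hereafter FGP, proposed to differentiate a real-valued statistic of the value function instead. Their main results, Theorems 3.2 and 3.3, state that the $L_p$ norms of a value function and of its positive part, $1\le p\le\infty$, are Hadamard directionally differentiable at every bounded objective function.\footnote{Statements and numbering refer to the arXiv version of FGP.} This raises the question of which other statistics can be treated in the same way.

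This paper answers the question for all convex statistics that are bounded on bounded sets. Theorem~\ref{thm:main} shows that differentiability at every objective function is equivalent to a condition on the values of the statistic at negative multiples of indicator functions. The condition holds for every nondecreasing statistic, for $L_p$ norms with $p<\infty$, for the usual dispersion measures, and for statistics that are neither monotone nor continuous in any such norm. Whenever it fails, there is a Gaussian model with a sample mean as the estimated objective in which the normalized plug-in statistic has no limit distribution.

The two-sided supremum norm fails the condition. Consequently the first part of Theorem 3.2 of FGP, the maximin lemma behind it, and the corresponding case of their Theorem 4.1 are false as stated. The case of an identically zero value function, on which their two-sided tests rest, remains true. We replace the general claim with three results. Theorem~\ref{thm:formula} gives the upper directional derivative at every bounded objective. Theorem~\ref{thm:level} characterizes the value functions at which a derivative is guaranteed to exist. Theorem~\ref{thm:tame} proves existence for definable objectives, such as semialgebraic or analytic ones, and finds the exact amount of smoothness that is needed.

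Two lines of earlier work are close to ours. The first concerns convex operators, whose difference quotients are monotone and therefore converge when the range space is suitably regular (Valadier, 1972; Borwein, 1982). N\'emeth (1984) proved a converse, and Beare and Fang (2017) used the monotonicity in statistics. Our sufficiency proof is a one-sided version of this idea, combined with standard arguments for finitely additive measures (Diestel and Uhl, 1977). The necessity proof, which is the main step, does not follow from that theory: a scalar statistic of a nondifferentiable operator may well be differentiable, as FGP observed. It uses a lemma of Rosenthal (1970) and a penalized form of the nested-box construction from the renorming theory of $\ell^\infty$ (Day, 1955; Partington, 1981).

The second line concerns minimax values. Shapiro (2008) treated convex-concave objectives. Meitz and Shapiro (2025), building on Bonnans and Shapiro (2000), obtained limit distributions under convexity in the outer variable or uniqueness of Lagrange multipliers. Their Example 2.1 already shows that iterating Danskin's formula can give the wrong derivative. Loh (2026) obtained exact limits for minimax test statistics under convexity, a polynomial minorant condition or continuity of a contact set. Our results for the minimax value use none of these conditions, although the existence theorem requires definability. The use of o-minimality to exclude oscillation in the value of a game appears in Bolte, Gaubert and Vigeral (2015). Here only the population objective has to be definable, and its estimate need not be.

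Section~\ref{sec:model} sets out the model and two examples. Section~\ref{sec:diff} contains the differentiability results, Section~\ref{sec:inf} draws the consequences for inference, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\subsection*{Notation}
For a measurable space $T$, $\ell^\infty(T)$ is the space of bounded measurable real functions with the uniform norm $\|\cdot\|$. Inequalities between functions are pointwise, $1_E$ is the indicator of $E$, and $[y]_+=\max\{y,0\}$. For a continuous convex $\Phi$, $\partial\Phi(g)$ is its subdifferential at $g$ and $\Phi'_g(y)=\inf_{t>0}(\Phi(g+ty)-\Phi(g))/t$ is its directional derivative. The symbol $\cw$ means weak convergence in the Hoffmann-J{\o}rgensen sense.

\section{The model}\label{sec:model}

Let $A:X\rightrightarrows U$ be a non-empty-valued choice map with graph $\gr A=\{(u,x):u\in A(x)\}$. The value function of $f\in\ell^\infty(\gr A)$ is
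\[
\psi(f)(x)=\sup_{u\in A(x)}f(u,x).
\]
We equip $X$ and $\gr A$ with $\sigma$-algebras for which the projection $(u,x)\mapsto x$ is measurable and sends measurable sets to measurable sets. Then all the marginal suprema below are measurable, and $\psi:\ell^\infty(\gr A)\to\ell^\infty(X)$ is 1-Lipschitz. One may declare every set measurable. When integrals against a finite measure $m$ are needed and $\gr A$ is a Borel subset of Euclidean space, one may instead use the $m$-completion on $X$ and its product with the Borel sets of $U$, by the measurable projection theorem.

Necessary conditions make sense only if there is something to optimize. We say that $A$ \emph{offers a choice} if some measurable subset of $\gr A$ and its complement both project onto $X$. When every set is measurable, this says that each $A(x)$ has at least two points. If $A$ offers a choice and $a_1,a_2,b_1,b_2\in\ell^\infty(X)$, then by defining $f$ and $h$ separately on the two sets we can arrange that
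\begin{equation}\label{eq:two}
\psi(f+th)=\max\{a_1+tb_1,\ a_2+tb_2\}\quad\text{for all }t\in\R .
\end{equation}

Throughout, $\Phi:\ell^\infty(X)\to\R$ is convex and bounded on bounded sets, and the statistic of interest is $\lambda=\Phi\circ\psi$. The four statistics of FGP are, for $1\le p<\infty$ and $m(X)<\infty$,
\[
\lambda_1(f)=\|\psi(f)\|,\quad \lambda_2(f)=\|[\psi(f)]_+\|,\quad
\lambda_3(f)=\|\psi(f)\|_{L_p(m)},\quad \lambda_4(f)=\|[\psi(f)]_+\|_{L_p(m)}.
\]

\begin{example}[Inequality under optimal choice]\label{ex:ineq}
Let $x$ be a household type with distribution $m$, and let $f(u,x)$ be its expected outcome under option $u$. Dispersion in the optimized outcome $y=\psi(f)$ can be measured by the variance, by the Gini mean difference, or by the largest advantage of a type over its reference group,
\begin{equation}\label{eq:adv}
\Phi(y)=\sup_{x\in X}(y-Ky)(x),\qquad Ky(x)=\int k(x,x')y(x')\ud m(x'),
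\end{equation}
where $k$ is bounded and measurable. The largest disadvantage is $\Phi(-y)$. All of these are convex.
\end{example}

\begin{example}[Dependency bounds]\label{ex:bounds}
The Makarov lower bound for the distribution of a sum with marginal distribution functions $F_1$ and $F_2$ is $L(x)=\sup_{u\in\R}\{F_1(u)+F_2(x-u)-1\}$. Its Kolmogorov distance from a benchmark distribution function $L_0$ is $\lambda_1(f)$, where $f(u,x)=F_1(u)+F_2(x-u)-1-L_0(x)$. Inference on this distance requires a limit theory in which $L$ may differ from $L_0$.
\end{example}

\section{Differentiability properties}\label{sec:diff}

\subsection{Directional differentiability}

\begin{defn}[Shapiro, 1990]
A map $\phi:\bbD\to\bbE$ between Banach spaces is \emph{Hadamard directionally differentiable} at $f$ tangentially to $\bbD_0\subseteq\bbD$ if there is a continuous $\phi'_f:\bbD_0\to\bbE$ with $(\phi(f+t_nh_n)-\phi(f))/t_n\to\phi'_f(h)$ whenever $t_n\to0^+$ and $h_n\to h\in\bbD_0$. If no tangent set is named, $\bbD_0=\bbD$.
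\end{defn}

All our maps are locally Lipschitz. For such maps it suffices that the limit exist with $h_n\equiv h$, and the derivative is then Lipschitz in $h$. For $\epsilon>0$ put
\[
U_f(x,\epsilon)=\{u\in A(x):f(u,x)\ge\psi(f)(x)-\epsilon\},\qquad
S_\epsilon h(x)=\sup_{u\in U_f(x,\epsilon)}h(u,x).
\]
As $\epsilon\to0^+$, $S_\epsilon h$ decreases to the pointwise derivative $\psi'_f(h)$. The convergence need not be uniform.

\subsection{Directional differentiability of convex statistics of value functions}

\begin{defn}
$\Phi$ is \emph{lower exhaustive} if, for every $c>0$ and every sequence of pairwise disjoint measurable sets $E_k\subseteq X$,
\[
\limsup_{k\to\infty}\Phi(-c1_{E_k})\le\Phi(0).
\]
\end{defn}

In words, there are not infinitely many separate places where a dip of fixed depth raises the statistic by a fixed amount. Sensitivity to peaks is unrestricted. The following is our main result.

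\begin{thm}\label{thm:main}
Let $\Phi:\ell^\infty(X)\to\R$ be convex and bounded on bounded sets, and let $\lambda=\Phi\circ\psi$.
\begin{enumerate}
\item If $\Phi$ is lower exhaustive, then $\lambda$ is Hadamard directionally differentiable at every $f\in\ell^\infty(\gr A)$, and
\begin{equation}\label{eq:main}
\lambda'_f(h)=\lim_{\epsilon\to0^+}\Phi'_{\psi(f)}(S_\epsilon h).
\end{equation}
\item If $\Phi$ is not lower exhaustive and $A$ offers a choice, there are $f,h\in\ell^\infty(\gr A)$ such that $t\mapsto\lambda(f+th)$ has a left derivative but no right derivative at $0$.
\end{enumerate}
\end{thm}

The limit in \eqref{eq:main} cannot always be moved inside $\Phi'$. Take $\Phi(y)=\sup_Xy$, $X=(0,1]$, $A\equiv\{0,1\}$, $f=-ux$ and $h=u$. Then $\psi'_f(h)\equiv0$, while $\lambda'_f(h)=1$.

Every nondecreasing $\Phi$ is lower exhaustive, which covers $\lambda_2$ and $\lambda_4$. So is every seminorm with $\Phi(1_E)\to0$ as $m(E)\to0$. This covers $\lambda_3$, Lorentz norms with $p<\infty$, and Orlicz norms with a finite Young function. If $\Phi$ is Lipschitz for an $L_p(m)$ norm, $p<\infty$, on uniformly bounded sets, dominated convergence reduces \eqref{eq:main} to $\Phi'_{\psi(f)}(\psi'_f(h))$.\footnote{For $\lambda_3$ with $p=1$ this is $\int\sgn(\psi(f))\psi'_f(h)\ud m+\int_{\{\psi(f)=0\}}|\psi'_f(h)|\ud m$. The second integral should be added to the first formula in Theorem 3.3 of FGP when $p=1$.} On the other hand, $\|{-c1_E}\|=c$ for every non-empty $E$. Thus part 2 applies to $\lambda_1$ as soon as $X$ contains infinitely many disjoint non-empty measurable sets.

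The theorem also identifies the spaces in which the value function itself is differentiable.

\begin{cor}\label{cor:linear}
Let $T$ be a bounded linear map from $\ell^\infty(X)$ to a Banach space $\bbE$. Consider the following statements.
\begin{enumerate}[label=(\alph*)]
\item $\|T1_{E_k}\|_\bbE\to0$ for every sequence of pairwise disjoint measurable sets.
\item $T\circ\psi$ is Hadamard directionally differentiable at every $f$.
\item $\|T\psi(\cdot)\|_\bbE$ is Hadamard directionally differentiable at every $f$.
\end{enumerate}
Then (a) implies (b), with derivative $\lim_{\epsilon\to0^+}TS_\epsilon h$, and (b) implies (c). If $A$ offers a choice, the three are equivalent. They all hold if $\bbE$ is separable.
\end{cor}

So when a derivative is wanted at every objective function, passing from the value function to its norm gains nothing. The gain occurs for one-sided statistics, or at special value functions.

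\medskip\noindent\textbf{Example \ref{ex:ineq}} (continued). The variance and the Gini mean difference are $L_1(m)$-Lipschitz on bounded sets, so they are lower exhaustive. The statistic \eqref{eq:adv} is in general neither monotone nor $L_p$-continuous for any $p<\infty$, but $\Phi(-c1_E)\le c\|k\|m(E)$. Let $X(\delta)$ be the set of $\delta$-maximizers of $\psi(f)-K\psi(f)$. Since $KS_\epsilon h\to K\psi'_f(h)$ uniformly, \eqref{eq:main} gives
\[
\lambda'_f(h)=\lim_{\epsilon\to0^+}\lim_{\delta\to0^+}\sup_{x\in X(\delta)}\big(S_\epsilon h-K\psi'_f(h)\big)(x).
\]
The largest disadvantage is at least $1-\|k\|m(E)$ at $y=-1_E$, for non-empty $E$. When $m$ is non-atomic and $A$ offers a choice, it therefore fails to be differentiable at some $f$. \hfill$\square$

\subsection{The supremum norm}

In this subsection every set is measurable. Write $\lambda_1=\max\{\overline V,-V\}$, where
\[
\overline V(f)=\sup_{x\in X}\psi(f)(x),\qquad V(f)=\inf_{x\in X}\psi(f)(x).
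\]
The map $\overline V$ is convex, with derivative $\overline V'_f(h)=\lim_{\epsilon\to0^+}\sup\{h(u,x):f(u,x)\ge\overline V(f)-\epsilon\}$ (C\'arcamo, Cuevas and Rodr\'iguez, 2020, Theorem 2.1). The difficulty lies in the minimax value $V$.

Let $X_f(\delta)=\{x:\psi(f)(x)\le V(f)+\delta\}$. Let $\Pi_f(x,\epsilon)$ be the set of finitely supported probabilities $\pi$ on $A(x)$ with $\int f(u,x)\ud\pi(u)\ge V(f)-\epsilon$. Define
\begin{equation}\label{eq:Vprime}
V'_f(h)=\lim_{\delta\to0^+}\ \inf_{x\in X_f(\delta)}\ \lim_{\epsilon\to0^+}\ \sup_{\pi\in\Pi_f(x,\epsilon)}\int h(u,x)\ud\pi(u)
\end{equation}
and
\begin{equation}\label{eq:l1prime}
\lambda'_{1f}(h)=\begin{cases}
\overline V'_f(h),&\overline V(f)>-V(f),\\
\max\{\overline V'_f(h),-V'_f(h)\},&\overline V(f)=-V(f),\\
-V'_f(h),&\overline V(f)<-V(f).
\end{cases}
\end{equation}

\begin{thm}\label{thm:formula}
For all $f,h\in\ell^\infty(\gr A)$,
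\[
\liminf_{t\to0^+}\frac{V(f+th)-V(f)}t=V'_f(h),\qquad
\limsup_{t\to0^+}\frac{\lambda_1(f+th)-\lambda_1(f)}t=\lambda'_{1f}(h).
\]
In particular, \eqref{eq:Vprime} and \eqref{eq:l1prime} are the directional derivatives whenever these exist.
\end{thm}

The formula of FGP optimizes over near-best responses to $x$. Formula \eqref{eq:Vprime} optimizes over lotteries that nearly secure the minimax value against $x$. The difference matters even in the following bilinear problem, a variant of Example 2.1 of Meitz and Shapiro (2025). Let $X=[-1,1]$, $A\equiv[-1,1]$, $f=ux-2$ and $h=u$. Then $\psi(f+th)(x)=|x+t|-2$, so $\lambda_1(f+th)=2$ for $|t|\le1$. The best response to $x<0$ is $u=-1$, which makes the FGP formula equal to $1$. A lottery with mean zero secures the minimax value, and \eqref{eq:l1prime} gives the correct answer $0$.

We now turn to existence. The first criterion uses only the value function.

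\begin{thm}\label{thm:level}
Let $g\in\ell^\infty(X)$. If $-\|g\|$ is not an accumulation point of the set $g(X)$, then $\lambda_1$ is Hadamard directionally differentiable at every $f$ with $\psi(f)=g$. If $A$ offers a choice, the converse holds.
\end{thm}

The condition is met by $g\equiv0$, the null hypothesis of FGP. It is violated by every continuous non-constant $g$ on an interval with $\inf g=-\|g\|$. In such cases one must use properties of the objective function.

An \emph{o-minimal structure} is a family of subsets of the spaces $\R^d$ that contains the semialgebraic sets, is closed under finite unions, complements, products and projections, and whose subsets of $\R$ are finite unions of points and intervals (van den Dries, 1998). A function is \emph{definable} if its graph belongs to the family. Next, let $M_0=1$ and let $M_k/k!$ be nondecreasing and log-convex. The \emph{Denjoy--Carleman class} $\mathcal C^M$ on a compact box consists of the functions that extend smoothly to a neighborhood, with all partial derivatives of order $k$ bounded there by $C^{k+1}M_k$ for some $C$ and all $k$.

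\begin{thm}\label{thm:tame}
\leavevmode
\begin{enumerate}
\item Let $f\in\ell^\infty(\gr A)$ be definable in an o-minimal structure, and let $\bbD_0$ be the uniform closure of the bounded definable functions on $\gr A$. Then $V$ and $\lambda_1$ are Hadamard directionally differentiable at $f$ tangentially to $\bbD_0$. If $\gr A$ is bounded, $\bbD_0$ contains all uniformly continuous functions.
\item Let $X=[0,1]^{d_X}$ and $A\equiv U=[0,1]^{d_U}$, with $d_X,d_U\ge1$. Then $\lambda_1$ is Hadamard directionally differentiable, tangentially to the continuous functions, at every $f\in\mathcal C^M$ if and only if
\[
\sum_{k\ge0}M_k/M_{k+1}=\infty .
\]
The same holds for $V$. If the series converges, the derivative fails to exist for some $f\in\mathcal C^M$ that is affine in $u$, in the direction $h(u,x)=u_1$.
\end{enumerate}
\end{thm}

Divergence of the series is the Denjoy--Carleman criterion for quasianalyticity. Thus analytic objectives ($M_k=k!$) always have a derivative, whatever the shape of their sets of optimizers. Infinite differentiability is not enough, and neither is any Gevrey class $M_k=(k!)^s$ with $s>1$.

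\section{Inference}\label{sec:inf}

\subsection{Asymptotic distributions}

\begin{enumerate}[label=\textbf{A\arabic*.}, ref=A\arabic*]
\item\label{A1} The estimator $f_n\in\ell^\infty(\gr A)$ satisfies $r_n(f_n-f)\cw\calG$ for some $r_n\to\infty$ and some tight $\calG$.
\item\label{A2} One of the following holds: (a) $\lambda=\Phi\circ\psi$ with $\Phi$ lower exhaustive; (b) $\lambda=\lambda_1$ and $-\|\psi(f)\|$ is not an accumulation point of $\psi(f)(X)$; (c) $\lambda=\lambda_1$, $f$ is definable and $\calG\in\bbD_0$ almost surely.
\end{enumerate}

\begin{thm}\label{thm:asy}
\leavevmode
\begin{enumerate}
\item Under \ref{A1} and \ref{A2}, $r_n(\lambda(f_n)-\lambda(f))\cw\lambda'_f(\calG)$. Under \ref{A1} alone, $r_nT(\psi(f_n)-\psi(f))\cw\lim_{\epsilon\to0^+}TS_\epsilon\calG$ for every bounded linear map $T$ into a separable Banach space.
\item Suppose $\Phi$ is not lower exhaustive and $A$ offers a choice. Let $Z_1,Z_2,\ldots$ be independent standard normal variables. There are $f$ and $h$ such that, for $f_n=n^{-1}\sum_{i=1}^n(f+Z_ih)$, the sequence $\sqrt n(\lambda(f_n)-\lambda(f))$ has no weak limit. For $\lambda_1$ on cubes, $f$ and $h$ may be taken infinitely differentiable.
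\end{enumerate}
\end{thm}

The estimator in part 2 satisfies \ref{A1} with $r_n=\sqrt n$ and $\calG=Z_1h$. Lower exhaustivity is therefore necessary for the general limit theorem itself, however one tries to prove it.

\subsection{Resampling}

The sets that enter the derivatives need not be estimated. Once differentiability is known, the numerical derivative of D\"umbgen (1993) and Hong and Li (2018) applies:
\[
\hat\lambda'_n(h)=\frac{\lambda(f_n+a_nh)-\lambda(f_n)}{a_n},\qquad a_n\to0^+,\quad a_nr_n\to\infty .
\]
We record their conclusion in the present setting. Let $BL_1$ denote the 1-Lipschitz functions bounded by one, and let $\mathrm E^*$ denote expectation over bootstrap weights given the data.

\begin{enumerate}[label=\textbf{A\arabic*.}, ref=A\arabic*, start=3]
\item\label{A3} The bootstrap process $\calG_n^*=r_n(f_n^*-f_n)$ satisfies $\sup_{\zeta\in BL_1}|\mathrm E^*\zeta(\calG_n^*)-\mathrm E\zeta(\calG)|\to0$ in outer probability. Bounded continuous functions of $\calG_n^*$ are measurable in the weights.
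\end{enumerate}

\begin{cor}\label{cor:boot}
Under \ref{A1}--\ref{A3}, $\sup_{\zeta\in BL_1}|\mathrm E^*\zeta(\hat\lambda'_n(\calG^*_n))-\mathrm E\zeta(\lambda'_f(\calG))|\to0$ in outer probability.
\end{cor}

\noindent\textbf{Example \ref{ex:bounds}} (continued). Suppose $F_1$, $F_2$ and $L_0$ are definable in a common o-minimal structure. Finite mixtures of normal, lognormal, exponential and uniform laws and point masses qualify, since they are definable in the Pfaffian closure of the real field (Speissegger, 1999). Estimate $F_1$ and $F_2$ by the empirical distribution functions of two independent samples of size $n$. Then \ref{A1} holds with
\[
\calG(u,x)=B_1(F_1(u))+B_2(F_2(x-u)),
\]
where $B_1$ and $B_2$ are independent Brownian bridges. Approximating their paths by polynomials shows that $\calG\in\bbD_0$. Hence the estimated distance $\|L-L_0\|$ has a limit distribution that can be estimated by resampling, whether or not $L=L_0$. \hfill$\square$

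\section{Conclusion}\label{sec:concl}

A convex statistic of a value function has a delta method at every bounded objective exactly when it is lower exhaustive. The two-sided supremum norm lies outside this class. Its differentiability is restored either by a condition on the range of the value function or by definability of the objective, and it is not restored by any non-quasianalytic smoothness class. The limit theorems here are for a fixed data distribution. We make no claim about size control that is uniform over distributions.

\appendix
\section{Proofs}

A convex function on a Banach space that is bounded on bounded sets is Lipschitz on bounded sets. It has a subgradient at every point, and its subgradients over a bounded set are bounded in norm. We use these standard facts without comment.

For $\nu\in\ell^\infty(\N)^*$, the variation $|\nu|(B)=\sup\{\nu(y):|y|\le1_B\}$ is a finite, finitely additive measure on $\N$. \emph{Rosenthal's lemma} (Rosenthal, 1970; Diestel and Uhl, 1977, Lemma I.4.1) states that if $\{\nu_k\}$ is bounded in $\ell^\infty(\N)^*$ and $\kappa>0$, there is an infinite $B\subseteq\N$ with $|\nu_k|(B\setminus\{k\})\le\kappa$ for all $k\in B$.

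\begin{lem}\label{lem:N}
Let $\Phi$ be lower exhaustive and $R>0$. Let $\mathcal M$ be the set of subgradients of $\Phi$ at points of norm at most $R$, and for $z\ge0$ put
\[
N(z)=\sup\{-\mu(w):\mu\in\mathcal M,\ 0\le w\le z\}.
\]
Then $N$ is nondecreasing, positively homogeneous and subadditive, and $0\le N(z)\le C\|z\|$ with $C=\sup_{\mathcal M}\|\mu\|$. Moreover:
\begin{enumerate}
\item $\Phi(y')\le\Phi(y)+N(y-y')$ whenever $y'\le y$ and $\|y'\|\le R$.
\item $N(z_k)\to0$ whenever $z_k\ge0$ and $\sup_x\sum_kz_k(x)<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:N}]
Subadditivity follows by splitting $0\le w\le z_1+z_2$ as $\min\{w,z_1\}+[w-z_1]_+$. The other initial properties are immediate. Part 1 is the subgradient inequality at $y'$.

For part 2, note that any $w$ with $0\le w\le1_E$ is the uniform limit of the averages $l^{-1}\sum_{i=1}^l1_{\{w\ge i/l\}}$. Hence $N(1_E)=\sup\{-\mu(1_{E'}):\mu\in\mathcal M,\ E'\subseteq E\}$. The subgradient inequality also gives a constant $K$ with $\mu(y)\le\Phi(y)+K$ for all $y$ and all $\mu\in\mathcal M$. Given disjoint $E_k$, choose $E'_k\subseteq E_k$ and $\mu_k\in\mathcal M$ with $-\mu_k(1_{E'_k})\ge N(1_{E_k})-1/k$. For every $c>0$,
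\[
\limsup_kN(1_{E_k})\le c^{-1}\limsup_k\big(\Phi(-c1_{E'_k})+K\big)\le c^{-1}(\Phi(0)+K).
\]
Letting $c\to\infty$ shows that $N(1_{E_k})\to0$.

Next we show by induction on $l$ that $N(1_{E_k})\to0$ if each point lies in at most $l$ of the sets $E_k$. The case $l=1$ has just been proved. Let $l>1$ and suppose $N(1_{E_k})\ge\delta>0$ along a subsequence. For fixed $i$, each point lies in at most $l-1$ of the sets $E_i\cap E_k$, $k>i$, so $N(1_{E_i\cap E_k})\to0$ as $k\to\infty$. We can therefore choose a further subsequence with $\sum_{i<j}N(1_{E_{k_i}\cap E_{k_j}})\le\delta/2$ for each $j$. The sets $E_{k_j}\setminus\bigcup_{i<j}E_{k_i}$ are disjoint, and $N$ is at least $\delta/2$ at their indicators. This is a contradiction.

Finally, let $\sum_kz_k\le b$ and $\eta>0$. Each point lies in at most $b/\eta$ of the sets $E_k=\{z_k>\eta\}$, and $z_k\le\eta+b1_{E_k}$. Thus $\limsup_kN(z_k)\le C\eta$.
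\end{proof}

\begin{lem}\label{lem:osc}
Let $H:\ell^\infty(\N)\to\R$ be convex and bounded on bounded sets. Suppose that for some $c,\delta>0$, $H(ce_k)\ge H(0)+\delta$ for all unit vectors $e_k=1_{\{k\}}$. Then there are $g\in\ell^\infty(\N)$, numbers $t_j\in(0,1]$ and disjointly supported $v_j$ with $0\le v_j\le1$ such that
\[
F(t)=H\Big(g+\sum_j\min\{t,2t_j\}v_j\Big)
\]
has no right derivative at $0$. The sum is taken coordinatewise.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
We construct a point $g$ from which $H$ is almost flat for a distance $t_j$ in the direction $v_j$, but rises by a fixed multiple of $t_j$ at distance $2t_j$.

\emph{Step 1: growth on a cone.} Let $\kappa=\delta/(3c)$ and $\nu_k\in\partial H(ce_k)$. The $\nu_k$ are bounded, $\nu_k(e_k)\ge3\kappa$, and there is a constant $K$ with $H(y)\ge\nu_k(y)-K$ for all $y$ and $k$. Rosenthal's lemma gives an infinite $B_1$ with $|\nu_k|(B_1\setminus\{k\})\le\kappa$ for $k\in B_1$. If $y\ge0$ is supported in $B_1$, then $H(y)\ge3\kappa y(k)-\kappa\|y\|-K$ for each $k\in B_1$. Hence
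\begin{equation}\label{eq:coercive}
H(y)\ge2\kappa\|y\|-K .
\end{equation}

\emph{Step 2: the recursion.} Let $\{\tau_n\}$ be a sequence in $\{1,1/2,1/3,\ldots\}$ that takes each of these values infinitely often. Put $s_0=2$ and $y_1=0$. Suppose we have $s_{n-1}\ge2$, an infinite $B_n\subseteq B_1$, and $y_n\ge0$ supported in $B_1\setminus B_n$. For $s>0$ define
\[
R_n(s)=\sup\{H(y_n+sv):0\le v\le1_{B_n}\}.
\]
This function is finite and convex, hence continuous, and $R_n(s)\ge2\kappa s-K$ by \eqref{eq:coercive}. So $R_n(s)-\kappa s$ attains its minimum over $s\ge s_{n-1}$ at some $s_n$. Put $\rho_n=R_n(s_n)$. By minimality, $R_n(s_n+\tau_n)\ge\rho_n+\kappa\tau_n$. Choose $0\le\bar v_n\le1_{B_n}$ such that $p_n=y_n+(s_n+\tau_n)\bar v_n$ satisfies
\[
H(p_n)\ge\rho_n+\kappa\tau_n-1/n .
\]
Take $\mu_n\in\partial H(p_n)$ and let $L_n(y)=H(p_n)+\mu_n(y-p_n)$, so that $L_n\le H$. Partition $B_n$ into infinitely many infinite sets. One of them, which we call $B_{n+1}$, has $|\mu_n|(B_{n+1})\le1/n$. Complete the step by setting
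\[
v_n=\bar v_n1_{B_n\setminus B_{n+1}},\qquad y_{n+1}=y_n+(s_n-\tau_n)v_n .
\]

Every point that is feasible for $R_{n+1}(s_n)$ is feasible for $R_n(s_n)$. Therefore
\[
\rho_{n+1}-\kappa s_{n+1}\le R_{n+1}(s_n)-\kappa s_n\le\rho_n-\kappa s_n .
\]
Also $\rho_n-\kappa s_n\ge\kappa s_n-K$. It follows that the nondecreasing sequence $s_n$ has a finite limit $s_\infty$, and that $\rho_n$ has a finite limit $\rho$.

\emph{Step 3: the limit point.} The $v_n$ have disjoint supports. Let $g=\sum_n(s_n-\tau_n)v_n$, so that $0\le g\le s_\infty$. Let $C$ be a Lipschitz constant of $H$ on the ball of radius $s_\infty+3$. All points used below lie inside this ball, and $\|\mu_n\|\le C$.

If $|\theta|\le\tau_n$, then $0\le g+\theta v_n-y_n\le s_\infty1_{B_n}$, because $s_n\ge2\ge2\tau_n$. Hence, as $n\to\infty$,
\begin{equation}\label{eq:flat}
\sup_{|\theta|\le\tau_n}H(g+\theta v_n)\le R_n(s_\infty)\le\rho_n+C(s_\infty-s_n)=\rho+o(1).
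\end{equation}
The vector $g+2\tau_nv_n-p_n$ is supported in $B_{n+1}$ and has norm at most $s_\infty+1$. Hence
\begin{equation}\label{eq:rise}
L_n(g+2\tau_nv_n)\ge H(p_n)-(s_\infty+1)/n\ge\rho+\kappa\tau_n-o(1).
\end{equation}
By \eqref{eq:flat}, $H(g)\le\rho$. By \eqref{eq:rise}, $H(g)\ge L_n(g)\ge\rho-2C\tau_n-o(1)$, and $\liminf_n\tau_n=0$. So $H(g)=\rho$.

\emph{Step 4: oscillation.} Fix $0<\eta\le\min\{1/2,\kappa\}$. Each value of $\tau_n$ recurs infinitely often, so we can first choose a value and then take $n$ so large that the errors in \eqref{eq:flat} and \eqref{eq:rise} are as small as we like. In this way we select $n_1<n_2<\cdots$ as follows. Write $t_j=\tau_{n_j}$, and from now on write $v_j,\mu_j,L_j$ for $v_{n_j},\mu_{n_j},L_{n_j}$, leaving $g$ unchanged. We require
\begin{equation}\label{eq:select}
t_{j+1}\le\eta t_j,\qquad H(g\pm t_jv_j)\le\rho+\eta2^{-j}t_j,\qquad L_j(g+2t_jv_j)\ge\rho+(\kappa-\eta)t_j .
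\end{equation}
Then $\sum_{i<j}t_j/t_i\le2\eta\le1$. Define $F$ as in the statement and let $w_j=v_1+\cdots+v_j$. We have $F(0)=\rho$ and
\begin{equation}\label{eq:trunc}
|F(t)-H(g+tw_j)|\le2Ct_{j+1}\le2C\eta t_j\quad\text{for }0\le t\le2t_j .
\end{equation}

First take $t=t_j/2$. The weights $t/t_i$, $i\le j$, sum to at most one, so $g+tw_j$ is a convex combination of $g$ and the points $g+t_iv_i$. By \eqref{eq:select}, $H(g+tw_j)\le\rho+\eta t$. With \eqref{eq:trunc} this gives
\begin{equation}\label{eq:low}
\frac{F(t_j/2)-F(0)}{t_j/2}\le(1+4C)\eta .
\end{equation}

Now take $t=2t_j$. By \eqref{eq:select}, $L_j(g)\ge\rho-2Ct_j$. For $i<j$,
\[
L_j(g)-t_i\mu_j(v_i)\le H(g-t_iv_i)\le\rho+\eta2^{-i}t_i ,
\]
so $\mu_j(v_i)\ge-\eta2^{-i}-2Ct_j/t_i$. Summing over $i<j$ gives $\mu_j(w_j-v_j)\ge-(1+4C)\eta$. Therefore
\[
H(g+2t_jw_j)\ge L_j(g+2t_jv_j)+2t_j\mu_j(w_j-v_j)\ge\rho+(\kappa-\eta)t_j-2(1+4C)\eta t_j ,
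\]
and \eqref{eq:trunc} gives
\begin{equation}\label{eq:high}
\frac{F(2t_j)-F(0)}{2t_j}\ge\frac\kappa2-\Big(\frac32+5C\Big)\eta .
\end{equation}
Neither $\kappa$ nor $C$ depends on $\eta$, and $t_j\to0$. For small $\eta$, \eqref{eq:low} and \eqref{eq:high} exclude a right derivative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Fix $f$ and $h$. Write $g=\psi(f)$ and $S_\epsilon=S_\epsilon h$, and take $N$ and $C$ from Lemma~\ref{lem:N} with $R=\|f\|+\|h\|+1$. Put
\[
\omega(\epsilon)=\sup_{0<\epsilon'\le\epsilon}N(S_\epsilon-S_{\epsilon'}).
\]
Then $\omega(\epsilon)\to0$ as $\epsilon\to0^+$. Otherwise there would be $\epsilon_1\ge\epsilon_1'\ge\epsilon_2\ge\epsilon_2'\ge\cdots$ with $N(S_{\epsilon_k}-S_{\epsilon'_k})$ bounded away from zero. These differences are nonnegative and sum to at most $2\|h\|$, which contradicts part 2 of the lemma.

Let
\[
y_t(x)=\frac{\psi(f+th)(x)-g(x)}t=\sup_{u\in A(x)}\Big\{h(u,x)-\frac{g(x)-f(u,x)}t\Big\}.
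\]
Fix $\epsilon>0$, and let $0<t\le1$ satisfy $t^2\le\epsilon$ and $2t\|h\|\le\epsilon$. Then
\begin{equation}\label{eq:sandwich}
S_{t^2}-t\le y_t\le S_\epsilon,\qquad N\big(S_\epsilon-(S_{t^2}-t)\big)\le\omega(\epsilon)+Ct .
\end{equation}
The first inequality comes from restricting the supremum to $U_f(x,t^2)$. For the second, the expression in braces is at most $S_\epsilon(x)$ on $U_f(x,\epsilon)$, and is at most $\|h\|-\epsilon/t\le-\|h\|$ elsewhere. The third follows from subadditivity.

Put $q_t(y)=(\Phi(g+ty)-\Phi(g))/t$. The difference quotient of $\lambda$ is $Q(t)=q_t(y_t)$. Applying part 1 of the lemma to each of the first two inequalities in \eqref{eq:sandwich} gives
\[
q_t(S_{t^2}-t)-\omega(\epsilon)-Ct\le Q(t)\le q_t(S_\epsilon)+\omega(\epsilon)+Ct .
\]
By convexity, $q_t(S_{t^2}-t)\ge\Phi'_g(S_{t^2}-t)\ge\Phi'_g(S_{t^2})-Ct$. Letting $t\to0^+$ and then $\epsilon\to0^+$, we obtain
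\[
\limsup_{t\to0^+}\big(\Phi'_g(S_{t^2})-Q(t)\big)\le0,\qquad
\limsup_{t\to0^+}Q(t)\le\liminf_{\epsilon\to0^+}\Phi'_g(S_\epsilon).
\]
Hence $\limsup\Phi'_g(S_\epsilon)\le\limsup Q\le\liminf\Phi'_g(S_\epsilon)\le\liminf Q$, and all four are equal. This proves \eqref{eq:main}. Since $\lambda$ is locally Lipschitz, the derivative exists in the Hadamard sense.

\emph{Part 2.} After passing to a subsequence, there are $c,\delta>0$ and disjoint $E_k$ with $\Phi(-c1_{E_k})\ge\Phi(0)+\delta$ for all $k$. For $y\in\ell^\infty(\N)$ let $Jy=\sum_ky(k)1_{E_k}$ and $H(y)=\Phi(-Jy)$. Apply Lemma~\ref{lem:osc}, and put $w=\sum_jv_j$ and $b=\sum_j2t_jv_j$. The $v_j$ are nonnegative with disjoint supports, so for all real $t$,
\[
-J\Big(g+\sum_j\min\{t,2t_j\}v_j\Big)=\max\{-Jg-tJw,\ -Jg-Jb\}.
\]
By \eqref{eq:two} there are $f$ and $h$ with $\lambda(f+th)=F(t)$, which has no right derivative at $0$. For $t\le0$, $F(t)=H(g+tw)$, so the left derivative exists by convexity.
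\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Statement (a) says that $\Phi=\|T\cdot\|_\bbE$ is lower exhaustive. Suppose it holds. The set $\mathcal M$ contains $e^*\circ T$ for every $e^*$ in the unit ball of $\bbE^*$, so $\|Tz\|_\bbE\le N(z)$ for $z\ge0$. In the notation of the previous proof, $\|TS_\epsilon-TS_{\epsilon'}\|_\bbE\le\omega(\epsilon)$ for $\epsilon'\le\epsilon$, so $TS_\epsilon$ converges. By \eqref{eq:sandwich}, $\|TS_\epsilon-Ty_t\|_\bbE\le\omega(\epsilon)+Ct$ for small $t$, so $Ty_t$ has the same limit. This proves (b). A norm is convex and Lipschitz, so (b) implies (c) by the chain rule. If $A$ offers a choice, (c) implies (a) by part 2 of Theorem~\ref{thm:main}.

That separability implies (a) is classical, and we recall the argument. Suppose $\|T1_{E_k}\|_\bbE\ge\delta>0$ for disjoint $E_k$. Choose unit functionals with $e_k^*(T1_{E_k})\ge\delta$ and apply Rosenthal's lemma to $e_k^*\circ T\circ J$ with $\kappa=\delta/2$. The uncountably many vectors $TJ1_I$, $I\subseteq B$, are then at mutual distance at least $\delta/2$.
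\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
For the first formula we may subtract a constant and assume $V(f)=0$. Define
\[
W(x)=\inf_{s\ge0}\sup_{u\in A(x)}(sf+h)(u,x).
\]
Fix $x$. For $\epsilon\in\R$, let $\gamma(\epsilon)$ be the supremum of $\int h(u,x)\ud\pi(u)$ over finitely supported probabilities with $\int f(u,x)\ud\pi(u)\ge-\epsilon$, where $\sup\varnothing=-\infty$. The function $\gamma$ is concave and nondecreasing. It is finite on $(0,\infty)$ because $\psi(f)(x)\ge0$. For $s\ge0$ we have $\gamma(\epsilon)\le\sup_u(sf+h)(u,x)+s\epsilon$, so $\gamma(0^+)\le W(x)$. Conversely, let $s\ge0$ be a supergradient of $\gamma$ at $\epsilon>0$. For every $u\in A(x)$,
\[
h(u,x)\le\gamma(-f(u,x))\le\gamma(\epsilon)-s\big(f(u,x)+\epsilon\big),
\]
so $W(x)\le\gamma(\epsilon)$. Thus $W(x)=\gamma(0^+)$, and $V'_f(h)=\lim_{\delta\to0^+}\inf_{X_f(\delta)}W$.

The difference quotient of $V$ is $D(t)=\inf_x\sup_u(f/t+h)(u,x)$, and $|D(t)|\le\|h\|$. Outside $X_f(\delta)$ the inner supremum is at least $\delta/t-\|h\|$. For small $t$ the infimum may therefore be restricted to $X_f(\delta)$, which gives $D(t)\ge\inf_{X_f(\delta)}W$. Hence $\liminf_{t\to0^+}D(t)\ge V'_f(h)$.

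For the reverse inequality fix $a>0$. If $x\in X_f(\delta)$ and $s\ge0$, then $f(\cdot,x)\le\delta$, and so
\[
\inf_{0<t\le1/a}D(t)\le D\Big(\frac1{s+a}\Big)\le\sup_u(sf+h)(u,x)+a\delta .
\]
Take the infimum over $s$ and $x$, let $\delta\to0^+$, and then let $a\to\infty$. This proves the first formula. The second follows from $\lambda_1=\max\{\overline V,-V\}$, since only the terms that attain the maximum at $f$ matter for small $t$, and the upper limit of a maximum of two terms is the maximum of their upper limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
Let $a=\|g\|$. Suppose $-a$ is not an accumulation point of $g(X)$, and let $\psi(f)=g$. If $\inf g>-a$, then $\lambda_1=\overline V$ near $f$ and we are done. Otherwise $X_0=\{g=-a\}$ is non-empty, and $g\ge-a+\delta$ outside $X_0$ for some $\delta>0$. For small $t$,
\[
\frac{V(f+th)-V(f)}t=\inf_{x\in X_0}\frac{\psi(f+th)(x)-\psi(f)(x)}t .
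\]
Each quotient on the right is nondecreasing in $t$ by convexity. The infimum is thus monotone and bounded, and it converges. So $V$, and with it $\lambda_1$, is Hadamard directionally differentiable at $f$.

Now suppose $-a$ is an accumulation point, and put $d=g+a\ge0$. Choose positive values $d_k\in d(X)$ with $d_{k+1}\le d_k/4$, and let $E$ be the set where $d$ takes one of these values. By \eqref{eq:two} there are $f$ and $h$ with $\psi(f+th)=\max\{g-t1_E,\ g-2d\}$. Then $\psi(f)=g$. For $t>0$ we have $\psi(f+th)\le g\le a$, with $\psi(f+th)=g$ outside $E$, and so
\[
\lambda_1(f+th)-\lambda_1(f)=\sup_k\min\{t-d_k,\ d_k\}.
\]
This equals $t/2$ at $t=2d_k$ and is at most $t/4$ at $t=d_k$. There is no right derivative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
\emph{Part 1.} Suprema and infima of bounded definable families are definable. So if $h$ is bounded and definable, $t\mapsto(V(f+th)-V(f))/t$ is a bounded definable function on $(0,1)$. By the monotonicity theorem (van den Dries, 1998, Chapter 3), it is monotone on some interval $(0,t_0)$, and hence converges as $t\to0^+$. For each $t$ the quotient is 1-Lipschitz in $h$, so convergence extends to $h\in\bbD_0$ and to sequences $h_n\to h$. The same argument applies to $\lambda_1$. If $\gr A$ is bounded, a uniformly continuous function extends continuously to its compact closure, where it is a uniform limit of polynomials.

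\emph{Part 2.} If the series diverges, all functions of class $\mathcal C^M$ on compact boxes are definable in one o-minimal structure (Rolin, Speissegger and Wilkie, 2003, Theorem 1). Part 1 then applies.

Suppose the series converges. We use H\"ormander (1990, Theorem 1.3.5): if $a_0\ge a_1\ge\cdots>0$ have finite sum $a$, there is a smooth probability density supported in $[0,a]$ whose $k$th derivative is bounded by $2^k/(a_0\cdots a_k)$. Take $a_k=\min\{\epsilon,M_k/M_{k+1}\}$. This sequence is nonincreasing, equals $M_k/M_{k+1}$ for all large $k$, and has a sum that tends to zero with $\epsilon$. Convolving such densities with indicators of intervals, we obtain for each $i\ge1$ smooth functions $\alpha_i,\beta_i:\R\to[0,1]$ with these properties:
\begin{itemize}
\item $\alpha_i$ is supported in $(2^{-i},2^{-i+1})$, $\alpha_i=1$ on the support of $\beta_i$, and $\max\beta_i=1$;
\item for some $C_i\ge1$, their $k$th derivatives are bounded by $C_i2^kM_k$ for all $k\ge0$.
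\end{itemize}
Choose $0<d_i\le2^{-i}/C_i$ with $d_{i+1}\le d_i/4$. Then $\alpha=\sum_id_i\alpha_i$ and $\beta=\sum_id_i\beta_i$ are smooth, with $k$th derivatives bounded by $2^kM_k$. Hence
\[
f(u,x)=-2+(1-u_1)\alpha(x_1)-u_1\beta(x_1)
\]
belongs to $\mathcal C^M$. With $h=u_1$,
\begin{equation}\label{eq:smooth}
\psi(f+th)(x)=-2+\max\{\alpha(x_1),\ t-\beta(x_1)\}.
\end{equation}
Let $0\le t\le1$. This function is negative, so $\lambda_1(f+th)=-V(f+th)$. Where $\beta=0$ the maximum is at least $t$, with equality at $x_1=0$. On the support of $\beta_i$ its smallest value is $\max\{d_i,t-d_i\}$. Therefore
\[
V(f+th)-V(f)=\min\Big\{t,\ \inf_i\max\{d_i,\ t-d_i\}\Big\}.
\]
This equals $t/2$ at $t=2d_i$ and is at least $3t/4$ at $t=d_i$. Neither $V$ nor $\lambda_1$ has a derivative in the direction $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asy}]
\emph{Part 1.} The delta method (Fang and Santos, 2019, Theorem 2.1) gives $r_n(\phi(f_n)-\phi(f))\cw\phi'_f(\calG)$ under \ref{A1}, whenever $\phi$ is Hadamard directionally differentiable at $f$ tangentially to a set that contains the support of $\calG$. Apply it with Theorems~\ref{thm:main}, \ref{thm:level} and~\ref{thm:tame} and Corollary~\ref{cor:linear}.

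\emph{Part 2.} Take $f$ and $h$ from part 2 of Theorem~\ref{thm:main}, or from \eqref{eq:smooth}, which does not depend on $t$ for $t\le0$. In both cases $F(t)=\lambda(f+th)-\lambda(f)$ is locally Lipschitz and has a left derivative but no right derivative at $0$. The statistic is distributed as $\sqrt nF(Z/\sqrt n)$ with $Z$ standard normal. Suppose it converges weakly.

Changing $F$ outside $[-1,1]$ does not affect weak convergence, so we may assume $F$ is $C$-Lipschitz on $\R$. Then $|\sqrt nF(Z/\sqrt n)|\le C|Z|$, so the means converge. The contribution of $\{Z<0\}$ to the mean converges by dominated convergence, and hence so does that of $\{Z>0\}$. Let $\varphi$ be the standard normal density, and put
\[
b(s)=e^sF(e^{-s}),\qquad k(w)=e^{2w}\varphi(e^w).
\]
The function $b$ is bounded by $C$ and is $2C$-Lipschitz. Substituting $z=e^w$ gives
\[
\int_0^\infty\sqrt nF(z/\sqrt n)\varphi(z)\ud z=(k*b)\big(\tfrac12\log n\big).
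\]
Since $k*b$ is Lipschitz and $\log(n+1)-\log n\to0$, $(k*b)(s)$ converges as $s\to\infty$. The Fourier transform
\[
\int k(w)e^{i\xi w}\ud w=(2\pi)^{-1/2}\,2^{i\xi/2}\,\Gamma(1+i\xi/2)
\]
has no real zero. By Wiener's theorem (Rudin, 1991, Chapter 9), the translates of $k$ span a dense subspace of $L_1(\R)$. So $(\tilde k*b)(s)$ converges as $s\to\infty$ for every $\tilde k\in L_1(\R)$. Taking $\tilde k$ to be uniform densities on shrinking intervals around zero approximates $b$ uniformly, so $b(s)$ converges. Then $F$ has a right derivative at $0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:boot}]
Let $\lambda$ be $C$-Lipschitz near $f$. In every case of \ref{A2}, $\lambda'_f$ is defined on the whole space as the upper limit of the difference quotients, so it is $C$-Lipschitz. Fix $\eta>0$ and a compact subset $K$ of the tangent set with $P\{\calG\notin K\}\le\eta$. Let $K^\eta$ be its $\eta$-neighborhood.

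The maps $h\mapsto(\lambda(f+a_nh)-\lambda(f))/a_n$ are eventually $C$-Lipschitz on $K^\eta$, and so converge to $\lambda'_f$ uniformly on $K$. With probability tending to one, they differ from $\hat\lambda'_n$ on $K^\eta$ by at most $2C\|f_n-f\|/a_n=o_p(1)$. Thus $\sup_{K^\eta}|\hat\lambda'_n-\lambda'_f|\le2C\eta+o_p(1)$. Applying \ref{A3} to $\min\{1,\operatorname{dist}(\cdot,K)/\eta\}$ shows that the conditional probability of $\{\calG_n^*\notin K^\eta\}$ is at most $\eta+o_p(1)$. Applying \ref{A3} again to the functions $\zeta\circ\lambda'_f$ bounds the supremum in the statement by $2(C+1)\eta+o_p(1)$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Beare, B. K., and Z. Fang (2017): ``Weak convergence of the least concave majorant of estimators for a concave distribution function,'' \emph{Electronic Journal of Statistics}, 11, 3841--3870.
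\item Bolte, J., S. Gaubert, and G. Vigeral (2015): ``Definable zero-sum stochastic games,'' \emph{Mathematics of Operations Research}, 40, 171--191.
\item Bonnans, J. F., and A. Shapiro (2000): \emph{Perturbation Analysis of Optimization Problems}. Springer.
\item Borwein, J. M. (1982): ``Continuity and differentiability properties of convex operators,'' \emph{Proceedings of the London Mathematical Society}, 44, 420--444.
\item C\'arcamo, J., A. Cuevas, and L.-A. Rodr\'iguez (2020): ``Directional differentiability for supremum-type functionals: statistical applications,'' \emph{Bernoulli}, 26, 2143--2175.
\item Christensen, T., and B. Connault (2023): ``Counterfactual sensitivity and robustness,'' \emph{Econometrica}, 91, 263--298.
\item Danskin, J. M. (1967): \emph{The Theory of Max-Min}. Springer.
\item Day, M. M. (1955): ``Strict convexity and smoothness of normed spaces,'' \emph{Transactions of the American Mathematical Society}, 78, 516--528.
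\item Diestel, J., and J. J. Uhl (1977): \emph{Vector Measures}. American Mathematical Society.
\item D\"umbgen, L. (1993): ``On nondifferentiable functions and the bootstrap,'' \emph{Probability Theory and Related Fields}, 95, 125--140.
\item Fan, Y., and S. S. Park (2010): ``Sharp bounds on the distribution of treatment effects and their statistical inference,'' \emph{Econometric Theory}, 26, 931--951.
\item Fang, Z., and A. Santos (2019): ``Inference on directionally differentiable functions,'' \emph{Review of Economic Studies}, 86, 377--412.
\item Firpo, S., A. F. Galvao, and T. Parker (2023): ``Uniform inference for value functions,'' \emph{Journal of Econometrics}, 235, 1680--1699. arXiv:1911.10215.
\item Hong, H., and J. Li (2018): ``The numerical delta method,'' \emph{Journal of Econometrics}, 206, 379--394.
\item H\"ormander, L. (1990): \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
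\item Loh, I. (2026): ``Inference under partial identification with minimax test statistics,'' arXiv:2401.13057, version of November 2026.
\item Makarov, G. D. (1982): ``Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed,'' \emph{Theory of Probability and Its Applications}, 26, 803--806.
\item Meitz, M., and A. Shapiro (2025): ``Minimax asymptotics,'' arXiv:2504.11269.
\item N\'emeth, A. B. (1984): ``Sequential regularity and the directional differentiability of convex operators are equivalent,'' Preprint 84-1, Babe\c{s}-Bolyai University, 123--134.
\item Partington, J. R. (1981): ``Subspaces of certain Banach sequence spaces,'' \emph{Bulletin of the London Mathematical Society}, 13, 162--166.
\item Rolin, J.-P., P. Speissegger, and A. J. Wilkie (2003): ``Quasianalytic Denjoy--Carleman classes and o-minimality,'' \emph{Journal of the American Mathematical Society}, 16, 751--777.
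\item Rosenthal, H. P. (1970): ``On relatively disjoint families of measures, with some applications to Banach space theory,'' \emph{Studia Mathematica}, 37, 13--36.
\item Rudin, W. (1991): \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
\item Shapiro, A. (1990): ``On concepts of directional differentiability,'' \emph{Journal of Optimization Theory and Applications}, 66, 477--487.
\item Shapiro, A. (2008): ``Asymptotics of minimax stochastic programs,'' \emph{Statistics \& Probability Letters}, 78, 150--157.
\item Speissegger, P. (1999): ``The Pfaffian closure of an o-minimal structure,'' \emph{Journal f\"ur die reine und angewandte Mathematik}, 508, 189--211.
\item van den Dries, L. (1998): \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\end{list}

\end{document}
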